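# Short Proofs of the Dümbgen–Spokoiny Bounds for Multiscale Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the standardized integrals of white noise against all translates and dilates, within the unit interval, of a compactly supported kernel of bounded variation. Dümbgen and Spokoiny proved that their supremum is almost surely finite after a sharp correction for scale. They derived this from a general theorem on continuous processes with sub-Gaussian tails and increments and polynomial capacity numbers. We give short, self-contained proofs of both results. The first needs only one grid per scale and the reflection principle. The second needs two union bounds and no external maximal inequality. It also removes the hypothesis linking the scale function to the metric, admits subexponential increments, and gives an exponential tail bound.

**Keywords and phrases.** capacity number, Lévy's modulus of continuity, multiscale statistic, reflection principle, union bound.

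**AMS subject classification.** 60G17; Secondary: 60E15, 62G10.

## 1 Introduction

A test for a local feature of an unknown function has to examine many locations and many bandwidths at once. The standard setting is the white noise model

$$Y(t) \;=\; n^{1/2}\int_0^t f(x)\,dx + W(t), \qquad t \in I := [0,1],$$

with $f \in L^1(I)$ and standard Brownian motion $W$. There are about $1/r$ disjoint windows of length $r$, so noise alone produces standardized local statistics of size $(2\log(1/r))^{1/2}$. The main theorem of Dümbgen and Spokoiny (1999, 2001) states that, for compactly supported kernels of bounded variation, this bound holds at all scales simultaneously, up to an iterated logarithm term. This is their Theorem 2.1, and its abstract form is their Theorem 6.1. The present paper proves both.

The original argument treats the standardized process $X(a)/\sigma(a)$ on the shells $\delta/2 < \sigma(a)^2 \le \delta$. It first derives a tail bound for the modulus of continuity of $X$ from the Orlicz norm chaining theorem in van der Vaart and Wellner (1996, Theorem 2.2.4). It then compares the values of $\sigma$ at neighbouring points and splits each exceedance between a net and a remainder. Finally it tunes both the splitting proportion and the mesh to $\delta$. The kernel theorem follows by checking the abstract hypotheses.

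Later work has extended the result. Dümbgen and Walther (2008, Theorem 7.1) allow subexponential increments, assuming that $\sigma$ is Lipschitz. They deduce this from more general results in a technical report, which we have not consulted. Datta and Sen (2018, Theorem 2.2) allow a logarithmic factor in the capacity numbers. Sharpnack (2018, Theorem 2) obtains an exponential inequality at a single scale by modifying the admissible partitions of generic chaining.

Our proofs exploit the slack in the statement. Losing a power of $\log(1/r)$ in a union bound only changes the coefficient of the iterated logarithm, so no discretization has to be economical. For kernels, one grid of mesh about $r/\log^3(1/r)$ is fine enough for the reflection principle to control the whole remainder. Neither chaining nor the abstract theorem is needed. For the abstract theorem we bound the *unstandardized* process on $\{\sigma^2 \le \delta\}$ by an elementary chain, and let $\log(1/\delta)$ grow like $k^{1/2}$ rather than $k$. Consecutive scales are then so close that one can divide by $\sigma(a)$ at the very end. This removes the modulus of continuity, the comparison of $\sigma$ at neighbouring points and the splitting parameter.

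The individual devices have precedents. The use of integration by parts is taken from Dümbgen and Spokoiny. Fine grids of intervals go back to Lévy (1937) and Chung, Erdős and Sirao (1959); see Walther and Perry (2022) for their combination with Bonferroni bounds in scanning. Subgeometric sequences of scales are familiar from the law of the iterated logarithm, as in Erdős (1942). Our Lemma 4.1 is a crude relative of the Gaussian bounds in Talagrand (1994) and of Sharpnack's inequality, whose proof also starts the chain at a fine level.

Section 2 states the kernel theorem and Section 3 the abstract one. Their proofs, which are independent of each other, are given in Section 4.

## 2 Multiscale statistics in the white noise model

Let $\psi : \mathbf R \to \mathbf R$ have bounded total variation, vanish outside $[-R,R]$ and satisfy $\|\psi\|_2 > 0$. For $0 < h \le 1/(2R)$ and $Rh \le t \le 1-Rh$ put

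$$\widehat\Psi(t,h) \;:=\; h^{-1/2}\|\psi\|_2^{-1}\int_I \psi\Big(\frac{x-t}{h}\Big)\,dY(x).$$

As usual we take the version that is continuous in $(t,h)$; see (4.2). For $r \in\, ]0,1]$ write

$$C(r) := (2\log(1/r))^{1/2}, \qquad D(r) := (\log(e/r))^{-1/2}\log\log(e^e/r).$$

**Theorem 2.1** (Dümbgen and Spokoiny). *For every such kernel $\psi$, with probability one,*

$$\sup_{0<h\le 1/(2R)}\ \sup_{Rh\le t\le 1-Rh}\ \frac{\big|\widehat\Psi(t,h)-\mathbb E\,\widehat\Psi(t,h)\big| - C(2Rh)}{D(2Rh)} \;<\; \infty .$$

**Multiscale tests.** Since $D$ is bounded, the statistic $\sup_{t,h}\big(|\widehat\Psi(t,h)| - C(2Rh)\big)$ is almost surely finite when $f=0$. Its critical values are therefore finite and do not depend on $n$. The optimality results of Dümbgen and Spokoiny use Theorem 2.1 only through such critical values, and we do not revisit them.

## 3 The general extension of Lévy's modulus of continuity

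Let $(\mathcal T,\rho)$ be a nonempty pseudometric space. Call a set $\epsilon$-separated if its distinct points have distance greater than $\epsilon$. The capacity number $N(\epsilon,\mathcal T')$ is the supremum of the cardinalities of $\epsilon$-separated subsets of $\mathcal T' \subset \mathcal T$. Let $\sigma : \mathcal T \to\, ]0,1]$ be an arbitrary function, and put

$$\mathcal T(\delta) \;:=\; \{a \in \mathcal T : \sigma(a)^2 \le \delta\}.$$

**Theorem 3.1.** *Consider a real-valued process $X$ on $\mathcal T$ whose paths are continuous. Assume that there are constants $K,L,M \ge 1$ and $A,B,V>0$ such that, for all $a,b \in \mathcal T$, $\eta>0$ and $u,\delta \in\, ]0,1]$,*

**(i)** $\ \mathbb P\{|X(a)| > \sigma(a)\eta\} \le K\exp(-\eta^2/2)$,

**(ii)** $\ \mathbb P\{|X(a)-X(b)| > M\rho(a,b)\eta\} \le L\exp(-\eta)$,

**(iii)** $\ N\big((u\delta)^{1/2},\mathcal T(\delta)\big) \le Au^{-B}\delta^{-V}$.

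*Define*

$$S(X) \;:=\; \sup_{a\in\mathcal T}\frac{X(a)^2/\sigma(a)^2 - 2V\log(1/\sigma(a)^2)}{\log\log(e^e/\sigma(a)^2)} .$$

*Then there is a constant $c$, depending only on $K,L,M,A,B,V$, such that*

$$\mathbb P\big\{S(X) > 2z + c\log(ez)\big\} \;\le\; c\,e^{-z} \qquad\text{for all } z \ge 1. \tag{3.1}$$

**Remark 1.** This contains Theorem 6.1 of Dümbgen and Spokoiny (1999). They assume (i), (iii) and

$$\mathbb P\{|X(a)-X(b)|>\rho(a,b)\eta\}\le L\exp(-\eta^2/M).$$

The last condition gives (ii) with $2L$ in place of $L$, because $\exp(-M\eta^2) \le 2\exp(-\eta)$. Their further hypothesis $\sigma(b)^2 \le \sigma(a)^2+\rho(a,b)^2$ is not needed. Their conclusion is that $\mathbb P\{S(X)>r\}\le p(r)$ for a function $p$ that depends only on the six constants and vanishes at infinity. This is immediate from (3.1).

**Remark 2.** The factor $2$ in (3.1) cannot be lowered, as a single standard Gaussian variable with $\sigma=1$ shows.

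**Remark 3.** Condition (iii) with $\delta=1$ makes $\mathcal T$ separable, and hence every subset of the graph of $\sigma$ as well. The suprema considered here involve continuous functions of $(a,\sigma(a))$. They therefore reduce to countable suprema and are measurable.

## 4 Proofs

### 4.1 Kernels of bounded variation

We use two textbook facts, the Gaussian tail bound and its consequence under the reflection principle. For standard Gaussian $Z$ and $\eta,\tau>0$,

$$\mathbb P\{|Z|>\eta\}\le e^{-\eta^2/2}, \qquad \mathbb P\Big\{\max_{0\le x\le\tau}|W(x)|>\eta\Big\}\le 2e^{-\eta^2/(2\tau)}. \tag{4.1}$$

**Proof of Theorem 2.1.** Describe a window by its left endpoint $s=t-Rh$ and its length $r=2Rh$. The function $\varphi(w):=(2R)^{1/2}\psi(2Rw-R)/\|\psi\|_2$ has bounded variation and vanishes outside $I$. So there is a finite signed measure $\mu$ on $I$ with $\mu(I)=0$ and $\varphi(w)=\mu([0,w])$ almost everywhere. Put $v:=|\mu|(I)$. Integration by parts gives

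$$X(s,r) := r^{1/2}\big(\widehat\Psi(t,h)-\mathbb E\,\widehat\Psi(t,h)\big) = \int_I\varphi\Big(\frac{x-s}{r}\Big)dW(x) = -\int_I W(s+rw)\,\mu(dw). \tag{4.2}$$

This variable has distribution $\mathcal N(0,r)$. With $\omega(\epsilon):=\sup\{|W(x)-W(x')| : x,x'\in I,\ |x-x'|\le\epsilon\}$, the last expression in (4.2) shows that

$$|X(s,r)-X(s',r')| \;\le\; v\,\omega\big(|s-s'|+|r-r'|\big). \tag{4.3}$$

For an integer $k\ge 6$ let $m:=k^3 2^k$ and $\eta_k:=(2\log(k^8 2^k))^{1/2}$. Let $G_k$ be the set of windows $(s',r')$ such that $0<r'\le 2^{-k}$ and both coordinates are multiples of $1/m$. Consider the inequalities

$$\max_{(s',r')\in G_k}\frac{|X(s',r')|}{(r')^{1/2}}\le \eta_k \qquad\text{and}\qquad \omega(2/m)\le 2k\,m^{-1/2}. \tag{4.4}$$

Since $\#G_k\le k^6 2^k$, the first fails with probability at most $k^{-2}$. If the second fails, then $|W(x)-W(i/m)|>km^{-1/2}$ for some integer $0\le i<m$ and some $x\in[i/m,(i+3)/m]\cap I$. By (4.1) this has probability at most $2m\,e^{-k^2/6}$. Both bounds are summable in $k$. By the Borel–Cantelli lemma, almost surely (4.4) holds for all $k$ from some random $k_0\ge6$ on.

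Now take any window $(s,r)$ with $2^{-k-1}<r\le 2^{-k}$ and $k\ge k_0$. Rounding both coordinates *down* to multiples of $1/m$ gives $(s',r')\in G_k$ with $r'\le r$. By (4.3) and (4.4),

$$r^{-1/2}|X(s,r)| \;\le\; \eta_k+3v\,k^{-1/2} \;\le\; C(r)+(8\log k+3v)\,k^{-1/2}.$$

The second step uses $(x+y)^{1/2}\le x^{1/2}+y/(2x^{1/2})$ with $x=2k\log2$ and $y=16\log k$. Moreover $\log(e/r)\le k$ and $\log(e^e/r)\ge k^{1/2}$, so that $D(r)\ge k^{-1/2}(\log k)/2$. Hence the ratio in the theorem is at most $16+6v$ whenever $r\le 2^{-k_0}$.

For $r>2^{-k_0}$ the ratio is bounded too, because $|X(s,r)|\le v\max_I|W|$ while $r$ and $D(r)$ stay away from zero. $\square$

### 4.2 Processes on a pseudometric space

In this subsection $c$ stands for positive constants that depend only on $K,L,M,A,B,V$ and may change from one occurrence to the next.

**Lemma 4.1.** *Under the assumptions of Theorem 3.1, for $\delta\in\,]0,1]$ and $y\ge1$,*

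$$\mathbb P\big\{X(a)^2>2\delta(y+2)\ \text{ for some } a\in\mathcal T(\delta)\big\}\;\le\; c\,y^{4B}\delta^{-V}e^{-y}.$$

**Proof of Lemma 4.1.** Assume that $\mathcal T(\delta)$ is nonempty. For $j\ge0$ let $\mathcal T_j$ be a maximal $\epsilon_j$-separated subset of $\mathcal T(\delta)$, where

$$\epsilon_j:=\delta^{1/2}2^{-j}/(8My^2).$$

By (iii), $\#\mathcal T_j\le c\,4^{Bj}y^{4B}\delta^{-V}$. By maximality, each $a\in\mathcal T(\delta)$ lies within distance $\epsilon_j$ of some $\pi_j(a)\in\mathcal T_j$. By (i) and (ii), the inequalities

$$\begin{aligned}
|X(a)| &\le (2\delta y)^{1/2} &&\text{for all } a\in\mathcal T_0,\\
|X(a)-X(\pi_j(a))| &\le M\epsilon_j\,(y+j^2) &&\text{for all } j\ge0,\ a\in\mathcal T_{j+1}
\end{aligned}$$

hold outside an event of probability at most

$$c\,y^{4B}\delta^{-V}e^{-y}\Big(K+L\sum_{j\ge0}4^{B(j+1)}e^{-j^2}\Big)\;\le\;c\,y^{4B}\delta^{-V}e^{-y}.$$

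When they hold, passing from $\mathcal T_j$ to $\mathcal T_{j+1}$ raises the maximum of $|X|$ by at most $M\epsilon_j(y+j^2)$. These amounts add up to $\delta^{1/2}(2y+6)/(8y^2)\le\delta^{1/2}/y$. Since $\bigcup_j\mathcal T_j$ is dense in $\mathcal T(\delta)$ and $X$ is continuous, every $a\in\mathcal T(\delta)$ then satisfies

$$X(a)^2\;\le\;\delta\big((2y)^{1/2}+1/y\big)^2\;\le\;2\delta(y+2). \qquad\square$$

**Proof of Theorem 3.1.** Fix $z\ge1$, let $q:=4B+4$, and for $k=0,1,2,\ldots$ define

$$\lambda_k:=(z^2+k)^{1/2},\qquad \delta_k:=\exp\big((z-\lambda_k)/V\big),\qquad y_k:=\lambda_k+q\log\lambda_k .$$

Note that $\delta_k\le1$ and $1\le y_k\le c\lambda_k$. By Lemma 4.1,

$$X(a)^2\le2\delta_k(y_k+2)\qquad\text{for all } k\ge0,\ a\in\mathcal T(\delta_k), \tag{4.5}$$

except with probability at most

$$c\sum_{k\ge0} y_k^{4B}\,e^{\lambda_k-z}\,e^{-y_k}\;\le\;c\,e^{-z}\sum_{k\ge0}\lambda_k^{-4}\;\le\;c\,e^{-z}.$$

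Suppose that (4.5) holds. Given $a\in\mathcal T$, put $\lambda:=z+V\log(1/\sigma(a)^2)$ and choose $k$ with $\lambda_k\le\lambda<\lambda_{k+1}$. Since $\lambda_{k+1}-\lambda_k\le1/\lambda_k\le1$,

$$1\;\le\;\delta_k/\sigma(a)^2\;=\;\exp\big((\lambda-\lambda_k)/V\big)\;\le\;1+c/\lambda_k .$$

Thus $a\in\mathcal T(\delta_k)$, and (4.5) yields

$$X(a)^2/\sigma(a)^2\;\le\;2(1+c/\lambda_k)(y_k+2)\;\le\;2y_k+c\;\le\;2\lambda+2q\log\lambda+c .$$

Because $\lambda\le(z+V)\log(e^e/\sigma(a)^2)$, it follows that

$$X(a)^2/\sigma(a)^2-2V\log(1/\sigma(a)^2)\;\le\;2z+2q\log(z+V)+c+2q\log\log(e^e/\sigma(a)^2).$$

The iterated logarithm is at least one. Dividing by it gives $S(X)\le2z+c\log(ez)$. $\square$

**Remark 4.** Suppose that the bound in (iii) carries an extra factor $(\log(e/\delta))^\gamma$ with $\gamma>0$, as in Datta and Sen (2018). The same factor then appears in Lemma 4.1. Since $\log(e/\delta_k)\le c\lambda_k$, the proof goes through with $q=4B+4+\gamma$, and (3.1) holds with $c$ depending on $\gamma$ as well.

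## References

[1] Chung, K.L., P. Erdős and T. Sirao (1959). On the Lipschitz's condition for Brownian motion. *J. Math. Soc. Japan* **11**, 263–274.

[2] Datta, P. and B. Sen (2018). Optimal inference with a multidimensional multiscale statistic. arXiv:1806.02194.

[3] Dümbgen, L. and V.G. Spokoiny (1999). Multiscale testing of qualitative hypotheses. SFB 373 Discussion Paper 1999,99, Humboldt University, Berlin.

[4] Dümbgen, L. and V.G. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

[5] Dümbgen, L. and G. Walther (2008). Multiscale inference about a density. *Ann. Statist.* **36**, 1758–1785.

[6] Erdős, P. (1942). On the law of the iterated logarithm. *Ann. of Math.* **43**, 419–436.

[7] Lévy, P. (1937). *Théorie de l'addition des variables aléatoires.* Gauthier-Villars, Paris.

[8] Sharpnack, J. (2018). Learning patterns for detection with multiscale scan statistics. arXiv:1802.06054.

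[9] Talagrand, M. (1994). Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* **22**, 28–76.

[10] van der Vaart, A.W. and J.A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

[11] Walther, G. and A. Perry (2022). Calibrating the scan statistic: finite sample performance versus asymptotics. *J. Roy. Statist. Soc. B* **84**; arXiv:2008.06136.
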